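\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\DD}{\mathcal D}
\newcommand{\LL}{\mathcal L}
\newcommand{\UU}{\mathcal U}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spann}{span}

\title{A Sharp Recovery Principle for Atomic Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The recovery principle of Peng, Kleinberg, and Garg says that a near-optimal sparse dictionary of size $m$ recovers every atomic feature whose prevalence exceeds a constant multiple of the tail mass beyond rank $m$. Under a power law with exponent $\alpha>1$, it certifies on the order of $m^{1-1/\alpha}$ atoms. We show, under the same hypotheses, that the reconstruction loss bounds the \emph{total} prevalence of the missed atoms. This raises the guarantee to $\Omega(m)$ atoms, and the constant in our bound is polynomial in the true sparsity $K$ rather than superexponential. When atoms are incoherent and weakly dependent, we show that optimal dictionaries recover $(1-o(1))m$ of them. Finally, we determine the cost of overestimating $K$. In the Zipf model, near-optimality at sparsity $K+s$ guarantees the activations of $\Theta(m^{1/(s+1)})$ atoms when $s<K$, and of at most one atom when $s\ge K$.
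\end{abstract}

\section{Introduction}

Under the linear representation hypothesis, a language model's representation of an input $x$ has the form
\[
f(x)=Az(x),
\]
where the $M$ columns of $A$ are directions for \emph{atomic features} and only $K$ entries of $z(x)$ are nonzero. A sparse autoencoder (SAE) fits a decomposition of this form with $m$ columns, and $m$ is likely to be far smaller than $M$. How many of its columns are true atoms?

Peng, Kleinberg, and Garg \cite{pkg} address this question with their \emph{recovery principle}. Let $p_1\ge p_2\ge\cdots$ be the probabilities that the atoms are active, and let $T(m)=\sum_{i>m}p_i$. Their Theorem~2 states that a dictionary of sparsity $K$, with loss within a constant factor of optimal, recovers atom $i$ whenever
\begin{equation}\label{eq:old}
p_i\ge C\,T(m).
\end{equation}
They derive from it that SAEs of different sizes, or trained on different data, should share features, and they confirm this on embedding models.

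They also single out two limitations. If $p_i\asymp i^{-\alpha}$, then \eqref{eq:old} covers about $m^{1-1/\alpha}$ atoms, a vanishing share of the dictionary, although their simulations recover a large share. And the learned sparsity must be exactly $K$, which is unknown in practice. We address both.
\begin{itemize}
\item \textbf{Linearly many atoms.} With no new hypothesis, the prevalences of all missed atoms \emph{sum} to $O(T(m))$ (Theorem~\ref{thm:mass}). This implies the guarantee \eqref{eq:old} and gives $\Omega(m)$ atoms under a power law. The constant is polynomial in $K$, whereas the proof in \cite{pkg} gives one larger than $K^{K^2}$.
\item \textbf{Almost every column.} For incoherent, weakly dependent atoms, we find the optimal loss to first order. Any dictionary attaining it recovers all but $o(m)$ of the $m$ most prevalent atoms (Theorem~\ref{thm:full}).
\item \textbf{Any sparsity below $2K$.} When all combinations of atoms occur, a recovery principle holds at each sparsity $K+s<2K$ (Theorem~\ref{thm:slack}). In the Zipf model it gives the activations of $\Omega(m^{1/(s+1)})$ atoms. Both the exponent and the cutoff $2K$ are sharp (Theorem~\ref{thm:sharp}).
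\end{itemize}

\section{Overview}\label{sec:overview}

We first describe the ideas informally.

\paragraph{One error budget for all atoms.}
Keeping the $m$ most prevalent atoms gives loss $O(T(m))$, so a near-optimal dictionary has an error budget of this size. Condition \eqref{eq:old} identifies the atoms that would individually exhaust the budget if they were missed. We show that the costs of missing different atoms add. Under a power law, an atom of rank $n$ costs about $n^{-\alpha}$, so missing half of the first $n$ atoms costs at least about $n^{1-\alpha}$. This is over budget once $n$ is a small multiple of $m$.

\paragraph{One column per atom.}
To turn a small multiple of $m$ into $(1-o(1))m$, we must exclude dictionaries that partly describe many atoms by sharing columns among them. Give each atom a score in $[0,1]$ for the fraction of it that is reconstructed. For orthogonal atoms, a rank argument bounds the total score by $m$. That argument is vacuous when $m$ exceeds the embedding dimension. We show that its conclusion nevertheless survives for incoherent atoms and sparse codes. An optimal dictionary must then place nearly all of its score on the first $m$ atoms.

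\paragraph{What spare sparsity allows.}
Suppose that a description may use $K+s$ columns. The dictionary can then replace two directions $a,a'$ by the mixtures $a-\lambda a'$ and $a'-\lambda a$. Reconstruction stays exact, but each active mixed atom takes one spare slot. If all atoms beyond rank $n$ are mixed in pairs, the slots run out with probability about $T(n)^{s+1}$. This is affordable when $T(n)^{s+1}\approx T(m)$, that is, when $n\approx m^{1/(s+1)}$. We show that no other use of the spare slots leaves fewer activations recovered, up to a constant factor.

A spare slot can also hold a shared direction. Replacing every $a_i$ with $i\ge2$ by $a_i-\lambda a_1$ takes one slot in total. It tilts all these directions without changing when they are active. (This is the substitution used for parent and child features in \cite{pkg}.) For $s\ge1$, therefore, directions can in general be recovered only modulo a few shared columns.

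\section{Theoretical Results}\label{sec:results}

We work in the setting of \cite{pkg}. Fix $\gamma\in(0,1)$. Norms are Euclidean unless marked otherwise.

\begin{definition}
An \emph{$(m,k)$-dictionary} consists of a matrix $B\in\RR^{d\times m}$ with unit columns $b_j$ and a measurable code $u:X\to\RR_+^m$ with at most $k$ nonzero entries on each input. The matrix must be \emph{stable}: $\|Bv\|\ge\gamma\|v\|$ for all $2k$-sparse $v$.
\end{definition}

Throughout, $f=Az$ for an $(M,K)$-dictionary $(A,z)$ with columns $a_i$, and $S(x)=\supp z(x)$.

\begin{definition}
A distribution $\DD$ on $X$ is \emph{regular}, with parameters $\rho\in(0,1]$ and $c_-,c_+>0$, if $|S(x)|=K$ almost surely and
\begin{itemize}
\item $\Pr[l\notin S(x)\mid i\in S(x)]\ge\rho$ for all distinct atoms $i,l$;
\item given $S(x)=S$, the active coefficients have a density on $(0,1)^K$ with values in $[c_-,c_+]$.
\end{itemize}
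\end{definition}

Let $p_i=\Pr[i\in S(x)]$. We discard atoms that never occur and order the rest so that $p_1\ge\dots\ge p_M>0$. The \emph{mass} of a set $I$ of atoms is $p(I)=\sum_{i\in I}p_i$, and $T(m)=\sum_{i>m}p_i$. The \emph{loss} of a dictionary is $E=\EE\|f(x)-Bu(x)\|^2$, and $\LL_k^*(m)$ is its infimum over $(m,k)$-dictionaries. For a fixed $C_0>1$, we call an $(m,k)$-dictionary \emph{near-optimal} if $m\le M$ and $E\le C_0\LL_k^*(m)$. The \emph{truncated dictionary} keeps the first $m$ atoms and their true coefficients. It shows that
\begin{equation}\label{eq:trunc}
\LL_K^*(m)\le K\,T(m).
\end{equation}

Fix $\eta\in(0,1)$. Column $j$ \emph{recovers the activation} of atom $i$ if, for some threshold $\tau$, the predictor $\mathbf 1\{u_j>\tau\}$ of $\mathbf 1\{z_i>0\}$ has F1 score greater than $\eta$. It \emph{recovers atom $i$} if also $\langle a_i,b_j\rangle>\eta$.

\paragraph{The cumulative recovery principle.}
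Our first result says that the loss controls the distance from a dictionary to a relabeled subset of the atoms.

\begin{theorem}[The Cumulative Recovery Principle]\label{thm:mass}
Let $\DD$ be regular and let $(B,u)$ be any $(m,K)$-dictionary, with loss $E$. There are a set $R\subseteq[M]$ and an injection $\pi:R\to[m]$ such that
\begin{equation}\label{eq:main}
p([M]\setminus R)+\sum_{i\in R}p_i\|a_i-b_{\pi(i)}\|^2
+\EE\Big\|u-\sum_{i\in R}z_ie_{\pi(i)}\Big\|^2\le CE,
\qquad C=O\!\left(\frac{(K/\gamma)^{37}}{\rho\,c_-^2}\right),
\end{equation}
with an absolute implied constant. Moreover, outside a set of mass at most $C_\eta E$, where $C_\eta=32c_+^2C/(1-\eta)^3$, every atom $i$ lies in $R$ and is recovered by column $\pi(i)$.
\end{theorem}

Conversely, the triangle inequality shows that $E$ is at most $6K$ times the left side of \eqref{eq:main}, so the linear dependence on $E$ is optimal. We have not optimized the exponent $37$.

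The proof follows the plan of \cite{pkg}: match each well-reconstructed atomic support with one learned support, and then intersect supports. Their matching lemma fixes one learned coordinate at a time on a shrinking ball, and it passes through a uniform error bound. We replace it with an interpolation argument along line segments. The resulting lemma is linear in the error, polynomial in $K$, and valid for every learned sparsity $k\ge K$. We apply it separately for each atom, at the scale of the loss conditional on that atom being active, and sum the results.

\begin{corollary}[Linearly Many Atoms]\label{cor:count}
For regular $\DD$, a near-optimal $(m,K)$-dictionary fails to recover at most $C_\eta C_0K\,T(m)/p_n$ of the first $n$ atoms. If $p_i\asymp i^{-\alpha}$ with $\alpha>1$, it misses an $O((n/m)^{\alpha-1})$ fraction of them, and so recovers $\Omega(m)$ atoms.
\end{corollary}

Theorem~2 of \cite{pkg} is the case in which the first bound is below one. The corollary also applies where \eqref{eq:old} covers no atom. For example, if all prevalences are equal, only $O(M-m)$ atoms are missed.

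The predictions P1 and P2 of \cite{pkg} now hold for a constant share of the dictionary. Fix $t<1$. A \emph{matching} between two dictionaries is a one-to-one pairing of columns with cosine at least $t$.

\begin{corollary}[Stability Across Size and Data]\label{cor:stable}
Consider near-optimal dictionaries of sparsity $K$ for regular distributions with $p_i\asymp i^{-\alpha}$, $\alpha>1$.
\begin{enumerate}
\item[(P1)] Take dictionaries of sizes $m,2m,4m,\dots$ for one distribution. Then $\Omega(m)$ columns of the first are simultaneously matched in all the others, however many there are.
\item[(P2)] Suppose two distributions share a fixed positive fraction of their $n$ most prevalent atoms, for every $n$ beyond a constant. Then their size-$m$ dictionaries have a matching of size $\Omega(m)$.
\end{enumerate}
\end{corollary}

\paragraph{Recovery by optimal dictionaries.}
We next identify the constant in $\Omega(m)$. Consider a sequence of regular instances indexed by $m\to\infty$, with $K,\gamma,\rho,c_\pm$ fixed. Assume that, for fixed $\alpha>1$ and $\Lambda,\sigma>0$,
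\begin{enumerate}
\item[(a)] $M\ge2m$, and the coherence $\mu=\max_{i\ne l}|\langle a_i,a_l\rangle|$ tends to $0$;
\item[(b)] $\Pr[i,l\in S(x)]\le\Lambda p_ip_l$ for $i\ne l$, and $\EE[z_i^2\mid i\in S(x)]=\sigma^2$ for all $i$;
\item[(c)] $p_i\asymp i^{-\alpha}$ uniformly, and $p_{\lfloor tm\rfloor}/p_m\to t^{-\alpha}$ for every $t\in(0,1)$.
\end{enumerate}
No rate is required in (a). Random unit directions have vanishing coherence with high probability once $d/\log M\to\infty$, so $m$ may be much larger than $d$. Conditions (b) and (c) hold in the \emph{Zipf model} used for the simulations of \cite{pkg}, where $\Pr[S(x)=S]\propto\prod_{i\in S}i^{-\alpha}$ and the active coefficients are independent and uniform (see Appendix~\ref{app:slack}).

\begin{theorem}[Asymptotically Full Recovery]\label{thm:full}
Under (a)--(c), $\LL_k^*(m)=(\sigma^2+o(1))T(m)$ for every fixed $k\ge K$. For every fixed $\eta<1$, any $(m,K)$-dictionary with loss $(1+o(1))\LL_K^*(m)$ recovers, with distinct columns, all of the first $m$ atoms except a set of mass $o(T(m))$ and size $o(m)$.
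\end{theorem}

Some exceptions must be allowed. In the truncated dictionary, replace one column $a_i$ by an unused copy of $a_{m+1}$. The loss becomes $(\sigma^2+o(1))(T(m)+p_i)$, which is asymptotically optimal whenever $i/m^{1-1/\alpha}\to\infty$. So \eqref{eq:old} already gives the right order for a prefix with no gaps, and it is the number of recovered atoms that can be improved. The simulations in \cite{pkg} likewise measure prefixes with a small fraction of misses.

The main step in the proof is the bound on total score from Section~\ref{sec:overview}. We describe each learned column by its inner products with the atoms and retain only the largest few. On small sets of coordinates, incoherent atoms behave like orthogonal ones. For a suitable cutoff, the truncated vectors give a low-rank approximation of an identity matrix, and the rank argument applies to that matrix.

\paragraph{Recovery with excess sparsity.}
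For $k>K$ we need combinations of rare atoms to occur, since otherwise the spare slots may never run out. Call $\DD$ \emph{$\kappa$-rich} if
\[
\Pr[S(x)=S]\ge\kappa\prod_{i\in S}p_i\qquad\text{for every set $S$ of $K$ atoms}.
\]
This is a quantitative form of the richness assumed in the uniqueness theorem of \cite[Theorem~1]{pkg}. The Zipf model is $\kappa$-rich with $\kappa>0$ independent of $M$.

\begin{theorem}[Recovery Below Twice the Sparsity]\label{thm:slack}
Let $\DD$ be regular and $\kappa$-rich, and let $k=K+s<M$ with $0\le s<K$. For every $(m,k)$-dictionary with loss $E$, there are a set $H$ of at most $s$ columns, a set $R\subseteq[M]$, and an injection $\pi:R\to[m]\setminus H$ with the following properties.
\begin{enumerate}
\item[(i)] Apart from at most $5k^3$ atoms, $[M]\setminus R$ has mass at most $C'E^{1/(s+1)}$.
\item[(ii)] For $i\in R$, column $\pi(i)$ recovers the activation of atom $i$. The vectors $a_i$ and $b_{\pi(i)}$ have cosine greater than $\eta$ after projection onto $\{b_j:j\in H\}^\perp$.
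\item[(iii)] If $\|Av\|\le\Gamma\|v\|$ for all $2K$-sparse $v$, and $s\le(1-\eta^2)\gamma^2K/\Gamma^2$, then also $\langle a_i,b_{\pi(i)}\rangle>\eta$ for all $i\in R$.
\end{enumerate}
Here $C'$ depends only on $K,\gamma,\eta,c_\pm,\kappa$, and a lower bound for $T(k)$.
\end{theorem}

By (iii), the projection is unnecessary when sparsity is overestimated by a small enough fraction of $K$. The exponent in (i) gives the exact order of the guarantee.

\begin{theorem}[The Cost of Excess Sparsity]\label{thm:sharp}
Consider the Zipf model with $\alpha>1$, and assume (a). Fix $C_0>1$ and $s\ge0$. Let $N_s(m)$ be the least number of atoms whose activations are recovered by a near-optimal $(m,K+s)$-dictionary. For every fixed $\eta$ sufficiently close to $1$ and all large $m$,
\[
N_s(m)=\Theta\big(m^{1/(s+1)}\big)\quad\text{if }s<K,
\qquad\qquad N_s(m)\le1\quad\text{if }s\ge K.
\]
The lower bound holds for every $\eta<1$.
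\end{theorem}

To prove Theorem~\ref{thm:slack}, we give each atom a \emph{footprint}, the set of learned columns needed to express it. This is an approximate version of the bipartite graph in the proof of \cite[Theorem~1]{pkg}. The footprints in a well-reconstructed support cover at most $k$ columns. We set aside the widely shared columns as $H$. If many atoms still needed two further columns, then with substantial probability $s+1$ active atoms would cover $2s+2$ columns, and the full support would cover $k+1$.

\section{Discussion}

\paragraph{Identifiability of dictionaries.}
Uniqueness of sparse dictionaries was studied by Aharon, Elad, and Bruckstein \cite{aharon} and by Hillar and Sommer \cite{hillar}. Garfinkle and Hillar \cite{garfinkle} isolate atoms by intersecting supports and obtain error linear in the noise, without assuming that the learned matrix is stable. They require small error on every sample, which forces $m\ge M$. Nelson, Karaletsos, and Locatello \cite{nelson} compare two SAEs of equal width under an approximate restricted isometry condition and an almost-everywhere error bound. An undersized dictionary makes large errors on some inputs, so these results do not apply to it. Dorrell \cite{dorrell} derives necessary conditions for local optimality of the $\ell_1$ objective without a generative model. The closest earlier result that we know is the recovery principle of \cite{pkg}.

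\paragraph{Choosing the sparsity.}
Chanin and Garriga-Alonso \cite{chanin} observe that SAEs mix features when their sparsity is set incorrectly. Theorem~\ref{thm:sharp} quantifies how much mixing is compatible with low loss: for $K\ge2$, a single spare slot lowers the guarantee from order $m$ to order $\sqrt m$. This concerns the worst near-optimal dictionary. Training may find a better one, but near-optimal loss does not certify that it has.

\paragraph{Remaining questions.}
Like \cite{pkg}, we study the population loss and assume that the learned matrix is stable. We have not treated sparsity below $K$ or hierarchical distributions. It also remains open whether \emph{exact} minimizers recover a linear prefix with no gaps when the directions are random.

\appendix

\section{From Reconstruction Error to Footprints}\label{app:local}

Let $\DD$ be regular and let $(B,u)$ be an $(m,k)$-dictionary with $k\ge K$ and finite loss. Write
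\[
Q=k/\gamma,\qquad \gamma'=\gamma/\sqrt{2K},\qquad
W_J=\spann\{b_j:j\in J\},\qquad \UU=\bigcup_{|J|\le k}W_J.
\]
Let $e(x)=\|f(x)-Bu(x)\|$ and $E_S=\EE[e^2\mid S(x)=S]$. The symbol $\lesssim$ hides only absolute constants. We use $\|Bv\|\le\|v\|_1$ without comment.

Stability lets us compare two $k$-sparse codes, whereas interpolation requires comparing three. We first treat the case in which three codes can be compared, and then reduce to it.

\begin{lemma}\label{lem:interp}
Let $y:[0,1]\to\RR^d$ be affine, let $I\subseteq[0,1]$ be an interval of length $h>0$, and let $G\subseteq I$ have measure at least $9h/10$. Suppose that vectors $c(t)$, $t\in G$, satisfy $\|y(t)-Bc(t)\|\le\zeta$, and that the supports of any three of them cover at most $2k$ coordinates. Then for some $t_*\in G$,
\[
\max_{t\in[0,1]}\dist\big(y(t),W_{\supp c(t_*)}\big)\le65Q^2\zeta/h .
\]
\end{lemma}

\begin{proof}
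Choose $t_0,t_1\in G$ in the first and last quarters of $I$. Let $L$ be the affine function that agrees with $c$ at these two points. Then $y-BL$ has norm at most $\zeta$ on $[t_0,t_1]$. Its slope has norm at most $4\zeta/h$, so $\|y-BL\|\le5\zeta/h$ on $[0,1]$.

At most $2k$ coordinates of $L$ are not identically zero, and each of these has at most one real root. The points within $h/(20k)$ of a root have measure at most $h/5$. Since $t_1-t_0\ge h/2$, some $t_*\in G\cap[t_0,t_1]$ avoids them. Hence $|L_j(t)|\le(21k/h)|L_j(t_*)|$ for all $j$ and all $t\in[0,1]$.

The vector $L(t_*)-c(t_*)$ is $2k$-sparse, so stability bounds its norm by $2\zeta/\gamma$. The part of $L(t)$ outside $\supp c(t_*)$ therefore has $\ell_1$ norm at most
$\sqrt{2k}\,(21k/h)(2\zeta/\gamma)\le60Q^2\zeta/h$. Deleting this part proves the lemma.
\end{proof}

\begin{lemma}[Segments]\label{lem:segment}
Let $y:[0,1]\to\RR^d$ be affine and let $\epsilon^2=\int_0^1\dist(y(t),\UU)^2\,dt$. Then
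\[
r:=\min_{|J|\le k}\ \max_{t\in[0,1]}\dist(y(t),W_J)\lesssim Q^{11}\epsilon .
\]
\end{lemma}

\begin{proof}
We may assume $r>0$ and rescale $y$ so that $r=1$. Set
\[
\delta=\frac1{1000Q^4},\qquad h=\frac{\delta}{120Q^2},\qquad\lambda=\frac h{100Q^2}.
\]
It suffices to show $\epsilon^2>\lambda^2h/10$, since the right side is a constant times $Q^{-22}$. Suppose not. Then $G=\{t:\dist(y(t),\UU)\le\lambda\}$ omits measure at most $h/10$ from $[0,1]$. For $t\in G$, choose a $k$-sparse $v(t)$ with $\|y(t)-Bv(t)\|\le\lambda$.

Projecting onto an optimal $W_J$ gives an affine code $\ell(t)$, supported on $J$, with $\|y-B\ell\|\le1$. The roots of its nonzero coordinates cut $[0,1]$ into at most $k+1$ intervals. Let $I$ be the closed middle third of the longest. Then $|I|\ge1/(6k)$, and $\max_I|\ell_j|\le2\min_I|\ell_j|$ for every $j$.

Let $J_0=\{j:\min_I|\ell_j|>2/\gamma\}$. Stability gives $\|v(t)-\ell(t)\|\le2/\gamma$, so $J_0\subseteq\supp v(t)$ for $t\in G\cap I$. Let $\ell_{J_0}$ be $\ell$ with its other coordinates set to zero, and put
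\[
\tilde y=y-B\ell_{J_0},\qquad c(t)=v(t)-\ell_{J_0}(t)\quad(t\in G\cap I).
\]
Then $\|\tilde y(t)-Bc(t)\|\le\lambda$ and $\supp c(t)\subseteq\supp v(t)$. We will find $t_*\in G\cap I$ with
\begin{equation}\label{eq:goal}
\max_{t\in[0,1]}\dist\big(\tilde y(t),W_{\supp c(t_*)}\big)<1 .
\end{equation}
Since $\supp v(t_*)$ contains both $J_0$ and $\supp c(t_*)$, this contradicts $r=1$.

\emph{Case 1: every $c(t)$ has at most $k/2$ entries larger than $\delta$ in magnitude.} Delete the other entries. The error grows to at most $\lambda+k\delta\le2k\delta$, and any three of the new codes cover at most $3k/2$ coordinates. Lemma~\ref{lem:interp} on $I$ gives \eqref{eq:goal}, because $65Q^2\cdot2k\delta\cdot6k\le0.78$.

\emph{Case 2: some $c(t_0)$ has more than $k/2$ such entries.} On $I$ we have $\|\tilde y\|\le1+4k/\gamma\le5Q$, so the slope of $\tilde y$ has norm at most $60kQ$. Let $I'\subseteq I$ be an interval of length $h$ containing $t_0$. For $t\in G\cap I'$, stability gives
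\[
\|c(t)-c(t_0)\|\le60Q^2h+2\lambda/\gamma\le\delta .
\]
These codes thus have $n>k/2$ nonzero coordinates in common, and any three of them cover at most $n+3(k-n)<2k$ coordinates. Lemma~\ref{lem:interp} on $I'$ gives \eqref{eq:goal}, because $65Q^2\lambda/h=0.65$.
\end{proof}

Next we apply Lemma~\ref{lem:segment} to the $K$ coordinate segments through one typical point.

\begin{lemma}[Supports]\label{lem:support}
There is an absolute constant $C_1$ such that, for every support $S$ of positive probability, some set $J_S$ of at most $k$ columns satisfies
\[
\dist(a_i,W_{J_S})\le C_1Q^{14}\sqrt{E_S/c_-}\qquad\text{for all }i\in S.
\]
\end{lemma}

\begin{proof}
Let $w$ be uniform on $[0,1]^S$ and let $g(w)=\dist(A_Sw,\UU)$. The density bound gives $\epsilon^2:=\EE g(w)^2\le E_S/c_-$. For $i\in S$, let $y^i(t)$ be $A_Sw$ with $w_i$ replaced by $t$, and let $\epsilon_i^2=\int_0^1\dist(y^i(t),\UU)^2dt$. Then $\EE\epsilon_i^2=\epsilon^2$.

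Lemma~\ref{lem:segment} gives an affine code $\ell^i$, supported on at most $k$ coordinates, with $\|y^i-B\ell^i\|\lesssim Q^{11}\epsilon_i$ on $[0,1]$. We take the projection onto the first optimal $W_J$ in a fixed order, so that $\ell^i$ is a measurable function of the coordinates of $w$ other than $w_i$. Its slope $v^i$ satisfies $\|a_i-Bv^i\|\lesssim Q^{11}\epsilon_i$.

With probability at least $3/4$, each $w_i$ is at distance at least $1/(8kK)$ from all roots of the nonzero coordinates of $\ell^i$. With probability at least $1/2$, we have $g(w)^2+\sum_i\epsilon_i^2\le2(K+1)\epsilon^2$. Fix $w$ with both properties. Let $v$ be a best signed $k$-sparse code for $A_Sw$, and let $J_S=\supp v$. Stability and the choice of $w$ give
\[
\|\ell^i(w_i)-v\|\lesssim Q^{11}\sqrt K\epsilon/\gamma,
\qquad |v^i_j|\le8kK\,|\ell^i_j(w_i)|\quad\text{for all }j.
\]
So the part of $v^i$ outside $J_S$ has $\ell_1$ norm $\lesssim\sqrt k\cdot kK\cdot Q^{11}\sqrt K\epsilon/\gamma\le Q^{14}\epsilon$. Deleting it proves the lemma.
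\end{proof}

We will use the following consequence of the stability of $A$:
\begin{equation}\label{eq:dim}
\text{if $|I|\le2K$ and $\dist(a_i,W)<\gamma'$ for all $i\in I$, then $\dim W\ge|I|$.}
\end{equation}
Here $W$ is any subspace. Indeed, if $\dim W<|I|$, some unit vector $v$ supported on $I$ has $Av\perp W$. Then $\gamma\le\|Av\|=\dist(Av,W)<\gamma'\|v\|_1\le\gamma$, which is impossible.

\begin{lemma}[Footprints]\label{lem:foot}
Fix $\xi\ge0$ and let $\omega=3C_1Q^{15}\sqrt{\xi/c_-}$. Call a support $S$ \emph{good} if it has positive probability and $E_S\le\xi$, and let $V$ be the union of the good supports. There are vectors $w_i\in\RR^m$, $i\in V$, with $\|a_i-Bw_i\|\le\omega$ and the following properties, where $F_i=\supp w_i$ and $N(I)=\bigcup_{i\in I}F_i$.
\begin{enumerate}
\item[(i)] $|N(S)|\le k$ for every good $S$.
\item[(ii)] If $\omega<\gamma'$, then $|N(I)|\ge|I|$ for every $I\subseteq V$ with $|I|\le2K$.
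\end{enumerate}
\end{lemma}

\begin{proof}
Let $r=\omega/(3Q)$. For $i\in V$, Lemma~\ref{lem:support} gives a $k$-sparse $\bar w_i$ with $\|a_i-B\bar w_i\|\le r$. Obtain $w_i$ by deleting its entries of magnitude at most $2r/\gamma$. The error is then at most $r+2kr/\gamma\le\omega$.

If $S\ni i$ is good, $a_i$ also has a code supported on $J_S$ with error at most $r$. By stability this code is within $2r/\gamma$ of $\bar w_i$, so $F_i\subseteq J_S$. This proves (i). For (ii), apply \eqref{eq:dim} to $W_{N(I)}$.
\end{proof}

\section{Proof of Theorem 1 (the Cumulative Recovery Principle)}\label{app:mass}

In this section $k=K$. Let $d_i=\min_{j,\pm}\|a_i\pm b_j\|$, so that $d_i\le\sqrt2$. We first bound $d_i$ using only inputs on which atom $i$ is active.

\begin{lemma}[Conditional recovery]\label{lem:cond}
Let $\Omega$ be an event of positive probability that is determined by $S(x)$ and implies $i\in S(x)$. Suppose that $\Pr[l\notin S(x)\mid\Omega]\ge\rho'$ for all $l\ne i$, where $\rho'\in(0,1]$. Then
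\[
d_i^2\lesssim\frac{Q^{32}}{\rho'c_-}\,\EE[e^2\mid\Omega].
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:foot} with $\xi=2\EE[e^2\mid\Omega]/\rho'$. It suffices to show $d_i\le2Q\omega$. If $\omega\ge\gamma'$, this follows from $d_i\le\sqrt2$, so assume $\omega<\gamma'$.

By Markov's inequality, $S(x)$ is good with probability at least $1-\rho'/2$ given $\Omega$. Hence there are good supports containing $i$, and their intersection is $\{i\}$. Suppose that $I\subseteq V$ satisfies $|N(I)|\le|I|\le K$, and that $S$ is good. Lemma~\ref{lem:foot} gives
\[
|N(I\cap S)|\le|N(I)|+|N(S)|-|N(I\cup S)|\le|I|+K-|I\cup S|=|I\cap S|.
\]
Intersecting the good supports that contain $i$ one at a time, we obtain $|F_i|\le1$. By Lemma~\ref{lem:foot}(ii), $F_i=\{j\}$ for some $j$. Thus $d_i\le\sqrt2\dist(a_i,\RR b_j)\le\sqrt2\omega$.
\end{proof}

We also record how squared errors yield recovery. For a predictor of $\mathbf 1\{z_i>0\}$ that errs with probability $\varepsilon$ and is positive with probability $\hat p$,
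\begin{equation}\label{eq:f1}
1-\mathrm{F1}=\varepsilon/(p_i+\hat p)\le\varepsilon/p_i .
\end{equation}

\begin{lemma}\label{lem:convert}
If column $j$ does not recover atom $i$, then
\[
p_i\le\frac{32c_+^2}{(1-\eta)^3}\Big(p_i\|a_i-b_j\|^2+\EE(u_j-z_i)^2\Big).
\]
\end{lemma}

\begin{proof}
If $\langle a_i,b_j\rangle\le\eta$, then $\|a_i-b_j\|^2\ge2(1-\eta)$, and the claim follows from $c_+\ge1$. Otherwise the threshold $\tau=(1-\eta)/(4c_+)$ has F1 score at most $\eta$. An error at this threshold requires $|u_j-z_i|\ge\tau$ or $0<z_i<2\tau$. By \eqref{eq:f1},
\[
(1-\eta)p_i\le\EE(u_j-z_i)^2/\tau^2+2c_+\tau p_i .
\]
The last term is $(1-\eta)p_i/2$, and rearranging gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mass}]
Apply Lemma~\ref{lem:cond} with $\Omega=\{i\in S(x)\}$. Each input has $K$ active atoms, so $\sum_ip_i\EE[e^2\mid i\in S(x)]=KE$. Therefore
\[
D:=\sum_ip_id_i^2\lesssim\frac{Q^{33}}{\rho c_-}E .
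\]
Let $R_0=\{i:d_i<\gamma/2\}$, so that $p([M]\setminus R_0)\le4D/\gamma^2$. For $i\in R_0$, choose a column $\pi(i)$ and a sign $s_i$ with $\|a_i-s_ib_{\pi(i)}\|=d_i$. The map $\pi$ is injective, because $\|a_i\pm a_l\|\ge\gamma$ for $i\ne l$.

The signed code $v=\sum_{i\in R_0}s_iz_ie_{\pi(i)}$ is $K$-sparse, and $\|f-Bv\|\le\sum_{i\in S(x)}2d_i/\gamma$. By stability and Cauchy--Schwarz,
\begin{equation}\label{eq:signed}
\EE\|u-v\|^2\le\frac{2E+8KD/\gamma^2}{\gamma^2}\lesssim\frac{Q^{37}}{\rho c_-}E .
\end{equation}
It remains to remove the negative signs. Let $R=\{i\in R_0:s_i=1\}$. Since $u$ and $z$ are nonnegative,
\[
\|u-v\|^2\ge\Big\|u-\sum_{i\in R}z_ie_{\pi(i)}\Big\|^2+\sum_{i\in R_0\setminus R}z_i^2 .
\]
The density bound gives $\EE z_i^2\ge c_-p_i/3$. So \eqref{eq:signed} bounds both the third term of \eqref{eq:main} and $c_-p(R_0\setminus R)/3$. The second term is at most $D$. As $c_-\le1$, this proves \eqref{eq:main}.

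For the last assertion, sum Lemma~\ref{lem:convert} over the atoms $i\in R$ that $\pi(i)$ does not recover, and add $p([M]\setminus R)$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:count} and~\ref{cor:stable}]
By Theorem~\ref{thm:mass} and \eqref{eq:trunc}, the missed atoms have mass at most $C_\eta C_0KT(m)$. Each of the first $n$ atoms has mass at least $p_n$, which gives the first bound. Under a power law this bound is $O(n(n/m)^{\alpha-1})$, and we take $n=\lfloor cm\rfloor$ for a small constant $c$.

For (P1), the bounds for sizes $2^rm$ form a geometric series. For small $c$, half of the first $n$ atoms are therefore recovered by every dictionary. For (P2), choose $c$ so that the two dictionaries together miss at most half of the shared atoms. In both cases, take $\eta$ with $2\eta^2-1\ge t$. Two columns that recover the same atom then have cosine at least $t$, and the maps $\pi$ are injective.
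\end{proof}

\section{Proof of Theorem 2 (Asymptotically Full Recovery)}\label{app:full}

By Gershgorin's theorem, the Gram matrix of any $r$ atoms has its eigenvalues in $[1-r\mu,1+r\mu]$. We use this only for bounded $r$. The next lemma turns it into a rank bound for any number of atoms.

\begin{lemma}[One column per atom]\label{lem:rank}
For every integer $t\ge1$ and all $\Theta,\epsilon>0$, there is $\mu_0>0$ such that the following holds when $\mu\le\mu_0$. Let $B'$ have $m'$ unit columns $b'_j$, and let $I\subseteq[M]$. For $i\in I$, let $w_i$ be $t$-sparse with $\|w_i\|\le\Theta$ and $\delta_i:=\|a_i-B'w_i\|^2\le1$. Then
\[
\sum_{i\in I}(1-\delta_i)\le m'+\epsilon|I| .
\]
\end{lemma}

\begin{proof}
Assume $\epsilon\le1$, and let $D_r=(t+2)^r$. Choose an integer $L$, and then $\mu_0$, so that
\[
\epsilon':=2\mu_0D_L+\Theta\sqrt{2t/L}\le\epsilon/3 .
\]
Let $g_j=A_I^\top b'_j\in\RR^I$. Order its entries by decreasing magnitude, and let $g_j^r$ retain the first $D_r$ of them (or all, if there are fewer). Put $\Delta_{j,r}=\|g_j^{r+1}-g_j^r\|$. Then
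\[
\sum_{r=0}^{L-1}\Delta_{j,r}^2\le\|g_j^L\|^2\le1+\mu D_L\le2 .
\]
By averaging, we can fix $r<L$ with
\begin{equation}\label{eq:scale}
\sum_{i\in I}\ \sum_{j\in\supp w_i}\Delta_{j,r}^2\le2t|I|/L .
\end{equation}

Let $y_i=\sum_jw_{ij}g_j^r$. The vector $e_i-y_i$ is supported on a set $Z_i\subseteq I$ of size at most $tD_r+1\le D_{r+1}-D_r$. On a set of this size, $g_j-g_j^r$ has norm at most $\Delta_{j,r}$. Restricting the identity
\[
e_i-y_i=(e_i-A_I^\top a_i)+A_I^\top(a_i-B'w_i)+\sum_jw_{ij}(g_j-g_j^r)
\]
to $Z_i$ therefore gives
\[
\|e_i-y_i\|\le\mu D_L+(1+\mu D_L)\sqrt{\delta_i}+\Theta\Big(\sum_{j\in\supp w_i}\Delta_{j,r}^2\Big)^{1/2}.
\]
By \eqref{eq:scale}, the triangle inequality, and $\delta_i\le1$,
\[
\sum_i\|e_i-y_i\|^2\le\bigg(\Big(\sum_i\delta_i\Big)^{1/2}+\epsilon'\sqrt{|I|}\bigg)^2\le\sum_i\delta_i+\epsilon|I| .
\]
The vectors $y_i$ lie in a subspace of dimension at most $m'$, so the left side is at least $|I|-m'$.
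\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
By (a) and (c), $T(m)\asymp mp_m\asymp m^{1-\alpha}$. Write $f=f_{\le}+f_>$, where $f_>=\sum_{i>m}z_ia_i$. For large $m$, the truncated dictionary is an $(m,k)$-dictionary, and its loss is
\begin{equation}\label{eq:tail}
\EE\|f_>\|^2=(1+O(K\mu))\,\sigma^2T(m).
\end{equation}

\emph{Step 1: a lower bound on the loss.} Let $(B,u)$ be any $(m,k)$-dictionary. The error terms in this step are uniform in $(B,u)$. Let $n=\lceil\sqrt m\rceil$, and for $i>n$ define
\[
\Omega_i=\{S(x)\setminus[n]=\{i\}\},\qquad
\ell_i=\min\Big\{1,\frac{\EE[e^2\mathbf 1_{\Omega_i}]}{\sigma^2p_i}\Big\}.
\]
These events are disjoint, so $E\ge\sigma^2\sum_{i>n}p_i\ell_i$. By (b),
\begin{equation}\label{eq:omega}
\Pr[i\in S(x)\text{ and $\Omega_i$ fails}]\le\Lambda T(n)p_i,\qquad\text{where }T(n)\to0.
\end{equation}

Fix $\epsilon>0$ and an integer $L\ge2$. Let $B'=[B,a_1,\dots,a_n]$. Let $\delta_i\le1$ be the minimum of $\|a_i-B'w\|^2$ over $(k+K)$-sparse vectors $w$ with $\|w\|\le(2K+1)/(\gamma\epsilon)$.

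We claim that $e^2\ge z_i^2\delta_i$ on $\Omega_i\cap\{z_i\ge\epsilon\}$. This is clear if $e\ge1$. Otherwise stability gives $\|u\|\le(K+1)/\gamma$. The vector $w=(u,-z_1,\dots,-z_n)/z_i$ is then admissible, and $a_i-B'w=(f-Bu)/z_i$. This proves the claim. Together with \eqref{eq:omega}, it gives
\[
\ell_i\ge\delta_i-(\Lambda T(n)+\epsilon^2)/\sigma^2 .
\]
Apply Lemma~\ref{lem:rank} to the atoms in $(n,Lm]$, with $m'=m+n$. Since $\epsilon$ is arbitrary, $\sum_{n<i\le Lm}(1-\ell_i)\le m+o(m)$. Equivalently,
\[
\sum_{m<i\le Lm}(1-\ell_i)\le\sum_{n<i\le m}\ell_i+o(m).
\]
Because $p_i\le p_m$ for $i>m$, it follows that
\[
\sum_{i>m}p_i\ell_i\ge T(m)-T(Lm)-p_m\sum_{n<i\le m}\ell_i-o(T(m)).
\]
Now $T(Lm)=O(L^{1-\alpha}T(m))$ and $L$ is arbitrary, so
\begin{equation}\label{eq:excess}
E/\sigma^2\ge(1-o(1))T(m)+\sum_{n<i\le m}(p_i-p_m)\ell_i .
\end{equation}
The sum is nonnegative. With \eqref{eq:tail}, this proves the formula for $\LL_k^*(m)$.

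\emph{Step 2: almost every column is close to an atom, up to sign.} Now let $k=K$ and $E=(\sigma^2+o(1))T(m)$. The sum in \eqref{eq:excess} is then $o(mp_m)$. For fixed $t<1$, condition (c) gives $p_i-p_m\ge(t^{-\alpha}-1-o(1))p_m$ for all $i\le tm$. Hence $\sum_{n<i\le tm}\ell_i=o(m)$, and letting $t\to1$ gives $\sum_{n<i\le m}\ell_i=o(m)$.

So $\ell_i\to0$ uniformly on some set of $m-o(m)$ atoms in $(n,m]$. For these atoms, \eqref{eq:omega} gives $\EE[e^2\mid\Omega_i]\to0$, and it gives $\Pr[l\notin S(x)\mid\Omega_i]\ge\rho/2$ for $l\ne i$ and large $m$. By Lemma~\ref{lem:cond}, $d_i\to0$ uniformly on this set. Distinct atoms correspond to distinct columns. Thus all but $o(m)$ columns of $B$ are within $o(1)$ of some $\pm a_i$ with $i\le m$.

\emph{Step 3: the residual is essentially $f_>$.} For $l>m$, let $\chi_l=\max_j|\langle a_l,b_j\rangle|$. Fix $\theta>0$. For large $m$, the columns found in Step~2 have inner product smaller than $\theta$ in magnitude with every such $a_l$. If another column reaches $\theta$ with $r$ atoms, then $r\theta^2\le1+r\mu$, so $r\le2/\theta^2$ for large $m$. Hence only $o(m)$ atoms $l>m$ have $\chi_l\ge\theta$, and their mass is $o(mp_m)=o(T(m))$.

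Let $Y=\sum_{l\in S(x),\,l>m}\chi_l$. Since $\theta$ was arbitrary, $\EE Y=o(T(m))$, and $\EE Y^2\le K\EE Y=o(T(m))$. Stability gives $\|u\|_1\le Q(K+e)$, so
\[
\EE|\langle f_>,f_\le-Bu\rangle|\le K\mu T(m)+Q\Big(K\,\EE Y+\sqrt{E\,\EE Y^2}\Big)=o(T(m)).
\]
Expanding $E=\EE\|f_>+(f_\le-Bu)\|^2$ and using \eqref{eq:tail}, we conclude that
\begin{equation}\label{eq:head}
\EE\|f_\le-Bu\|^2=o(T(m)).
\end{equation}

\emph{Step 4: recovery.} Condition $\DD$ on $S(x)\subseteq[m]$. By (b), the resulting distribution is regular with parameter $\rho/2$ for large $m$, and its prevalences are $(1+o(1))p_i$ uniformly for $i\le m$. By \eqref{eq:head}, the loss of $(B,u)$ under it is $o(T(m))$. Theorem~\ref{thm:mass} gives $R\subseteq[m]$ and an injection $\pi$ with
\[
\Delta:=p([m]\setminus R)+\sum_{i\in R}p_i\|a_i-b_{\pi(i)}\|^2=o(T(m)).
\]
Return to $\DD$, and let $v=\sum_{i\in R}z_ie_{\pi(i)}$. Then $\EE\|f_\le-Bv\|^2\le K\Delta$, so stability and \eqref{eq:head} give $\EE\|u-v\|^2=o(T(m))$. By Lemma~\ref{lem:convert}, outside a set of mass $o(T(m))$, every atom $i\le m$ is recovered by $\pi(i)$. Each exceptional atom has mass at least $p_m$, so there are $o(m)$ of them.
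\end{proof}

\section{Proofs of Theorems 3 and 4 (Excess Sparsity)}\label{app:slack}

We begin with the combinatorial step. Setting aside the widely shared columns is a weighted analog of the high-degree rule for vertex cover \cite{buss}.

\begin{lemma}\label{lem:hub}
Let $k=K+s<M$ with $0\le s<K$. Let $F_1,\dots,F_M$ be finite sets of columns, and write $N(S)=\bigcup_{i\in S}F_i$. Suppose that each set of at most $k$ columns contains $F_i$ for at most $k$ atoms $i$, and that for some $q\ge0$,
\begin{equation}\label{eq:few}
K!\sum_{|S|=K,\ |N(S)|>k}\ \prod_{i\in S}p_i\le q^{s+1}\,T(k)^{K-s-1}.
\end{equation}
Call a column $j$ a \emph{hub} if $\{i:j\in F_i\}$ has mass greater than $q$ after any $k$ or fewer atoms are removed. Then the set $H$ of hubs has size at most $s$, and
\[
U:=\{i:|F_i\setminus H|\ge2\}=U_0\cup U_1,\qquad\text{with }|U_0|\le k^2\text{ and }p(U_1)\le(k+1)q .
\]
\end{lemma}

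\begin{proof}
Suppose not. If there are more than $s$ hubs, let $H$ instead denote any $s+1$ of them. Otherwise, $U$ has mass greater than $(k+1)q$ after any $k^2$ or fewer atoms are removed. Write $h=|H|$.

We choose $K$ distinct atoms in sequence. Let $Y$ be the union of $H$ and the sets $F_i$ chosen so far. Call an atom \emph{available} if it has not been chosen and, in case $|Y|\le k$, it satisfies $F_i\not\subseteq Y$. At every step at most $k$ atoms are unavailable, since the chosen atoms have $F_i\subseteq Y$ and number fewer than $K$.
\begin{enumerate}
\item For each $j\in H$, choose an available atom with $j\in F_i$. The options have mass greater than $q$, because $j$ is a hub.
\item Next choose $s+1-h$ new atoms from $U$. While $|Y|\le k$, require that $F_i$ avoid $Y\setminus H$. This stage occurs only when $H$ contains all hubs. The at most $k$ columns of $Y\setminus H$ then exclude at most $k^2$ atoms and a further mass of $kq$. So the options have mass greater than $q$. This also holds if $|Y|>k$, when only the chosen atoms are excluded.
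\item Finally choose $K-s-1$ available atoms. Each time, the options have mass at least $T(k)>0$.
\end{enumerate}
While $|Y|\le k$, a step in stage 1 or 3 adds at least one column to $Y$, and a step in stage 2 adds at least two. Since
\[
h+h+2(s+1-h)+(K-s-1)=k+1,
\]
we end with $|Y|>k$. Stage 1 covers $H$, so $Y=N(S)$ for the chosen set $S$. The sum of $\prod_{i\in S}p_i$ over all possible sequences exceeds $q^{s+1}T(k)^{K-s-1}$, and each $S$ arises at most $K!$ times. This contradicts \eqref{eq:few}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slack}]
Choose $\omega>0$, depending only on $K,\gamma,\eta,c_+$, such that
\[
\omega\le\frac{\gamma'\sqrt{1-\eta^2}}{10}
\qquad\text{and}\qquad
\frac{4c_+\tau}{\gamma'}\le\frac{1-\eta}2,\quad\text{where }\tau=\frac{2K\omega}\gamma .
\]
Apply Lemma~\ref{lem:foot} with the corresponding $\xi>0$. The probability $\beta$ that $S(x)$ is not good is at most $E/\xi$. For each $i\notin V$, let $F_i$ consist of $k+1$ dummy columns used by no other atom.

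Since $k+1\le2K$, Lemma~\ref{lem:foot}(ii) shows that a set of at most $k$ columns contains the footprints of at most $k$ atoms. No support with $|N(S)|>k$ is good. By richness, \eqref{eq:few} therefore holds with
\[
q=\left(\frac{K!\,\beta}{\kappa\,T(k)^{K-s-1}}\right)^{1/(s+1)} .
\]
Take $H,U_0,U_1$ from Lemma~\ref{lem:hub}. No dummy column is a hub, and every atom outside $V$ lies in $U$. Let $P$ be the orthogonal projection onto $W_H^\perp$.

\emph{Private columns.} Let $V_1=\{i:|F_i\setminus H|=1\}$. For $i\in V_1$, let $\pi(i)$ be the element of $F_i\setminus H$, and let $\lambda_i$ be the corresponding entry of $w_i$. Starting from $[M]\setminus U$, we discard three groups of atoms.
\begin{itemize}
\item Atoms with $\|Pa_i\|<\gamma'$. By \eqref{eq:dim} there are at most $s$. They include all atoms with $F_i\subseteq H$.
\item Atoms of $V_1$ that share $\pi(i)$ with another atom of $V_1$. There are at most $2s$. To see this, pick a representative in each fiber of $\pi$. If there were $s+1$ non-representatives, they and their representatives would form a set $I$ with $|I|\le2s+2\le2K$ and $|N(I)|\le s+|I|-(s+1)$. This contradicts Lemma~\ref{lem:foot}(ii).
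\item Remaining atoms with $\pi(i)\in N(U_0\cap V)$. There are at most $k^3$.
\end{itemize}
Let $R_0\subseteq V_1$ be the set that remains. The map $\pi$ is injective on it. For $i\in R_0$, no other atom outside $U_1$ has $\pi(i)$ in its footprint. Moreover,
\begin{equation}\label{eq:proj}
\|Pa_i-\lambda_iPb_{\pi(i)}\|\le\omega,\qquad\|Pa_i\|\ge\gamma',\qquad\text{and hence }|\lambda_i|\ge\gamma'/2 .
\end{equation}

\emph{Activations.} Call an input \emph{clean} if $S(x)$ is good, $S(x)\cap U_1=\varnothing$, and $e(x)\le K\omega$. The other inputs have probability
\[
\phi\le\beta+(k+1)q+E/(K\omega)^2 .
\]
On a clean input, $v=\sum_{l\in S(x)}z_lw_l$ is $k$-sparse and $\|f-Bv\|\le K\omega$. Stability gives $\|u-v\|\le\tau$, so $|u_{\pi(i)}-\lambda_iz_i|\le\tau$ for every $i\in R_0$. If $z_i=0$, it follows that $u_{\pi(i)}\le\tau$. If $z_i>4\tau/\gamma'$, then $|\lambda_iz_i|>2\tau$, and nonnegativity of $u$ forces $\lambda_i>0$ and $u_{\pi(i)}>\tau$.

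Let $\phi_i$ be the probability that the input is not clean and at least one of $z_i,u_{\pi(i)}$ is positive. By sparsity, $\sum_{i\in R_0}\phi_i\le2k\phi$. Define
\[
R=\{i\in R_0:\phi_i<(1-\eta)p_i/2\},\qquad\text{so that}\qquad p(R_0\setminus R)\le\frac{4k\phi}{1-\eta}.
\]
For $i\in R$, the threshold $\tau$ errs with probability at most $\phi_i+4c_+\tau p_i/\gamma'<(1-\eta)p_i$. By \eqref{eq:f1}, the activation is recovered.

\emph{Directions.} The same estimate shows that clean inputs with $z_i>4\tau/\gamma'$ have positive probability, so $\lambda_i>0$ for $i\in R$. By \eqref{eq:proj}, the angle between $Pa_i$ and $Pb_{\pi(i)}$ is acute and has sine at most $\omega/\gamma'<\sqrt{1-\eta^2}$. This proves (ii).

Now assume the hypotheses of (iii). Let $I\subseteq R$ have size $2K$, and let $G$ be the matrix with columns $w_i$, $i\in I$. It has at most $2K+s\le2k$ nonzero rows, so stability gives $\|G\|_{\rm op}\le(\Gamma+\sqrt{2K}\omega)/\gamma$. Write $h_i=\sum_{j\in H}w_{ij}b_j$. Then
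\[
\sum_{i\in I}\|h_i\|^2\le\|B_H\|_F^2\,\|G\|_{\rm op}^2\le s(\Gamma+\sqrt{2K}\omega)^2/\gamma^2 .
\]
Thus fewer than $2K$ atoms of $R$ have $\|h_i\|^2$ greater than $1/(2K)$ times the right side. Discard them. The others satisfy
\[
\|a_i-\lambda_ib_{\pi(i)}\|\le\omega+\frac\Gamma\gamma\sqrt{\frac s{2K}}+\frac{\sqrt s\,\omega}\gamma
\le\Big(\frac1{10}+\frac1{\sqrt2}+\frac1{10}\Big)\sqrt{1-\eta^2}<\sqrt{1-\eta^2}.
\]
Since $\lambda_i>0$, this proves (iii).

\emph{The discarded atoms.} We removed at most $k^2+3s+k^3+2K\le5k^3$ atoms, together with mass at most $(k+1)q+4k\phi/(1-\eta)$. This mass is $O(E^{1/(s+1)})$ when $E\le1$. When $E>1$, (i) holds because the total mass is $K$.
\end{proof}

\paragraph{The Zipf model.}
Let $M\ge K+2$. In this paragraph, constants depend only on $K$ and $\alpha$. The normalizing constant $\sum_{|S|=K}\prod_{i\in S}i^{-\alpha}$ lies between $(K!)^{-\alpha}$ and $(\sum_{i\ge1}i^{-\alpha})^K$. This gives two facts.
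\begin{enumerate}
\item[(Z1)] $\Pr[I\subseteq S(x)]=O(\prod_{i\in I}i^{-\alpha})$ for every set $I$.
\item[(Z2)] Fix an atom $i$ and up to two other atoms. With probability $\Omega(i^{-\alpha})$, the support avoids those other atoms and consists of $i$ and $K-1$ members of $[K+2]$.
\end{enumerate}
Hence $p_i\asymp i^{-\alpha}$, and the model is regular and $\kappa$-rich with constant parameters. It satisfies (b) with $\sigma^2=1/3$. Exchanging two atoms shows that $p_i$ is nonincreasing in $i$. Finally, $i^\alpha p_i$ is proportional to the total weight of the $(K-1)$-sets that avoid $i$. This weight is a $1-O(i^{-\alpha})$ fraction of the weight of all $(K-1)$-sets, which gives (c).

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $k=K+s$. By Theorem~\ref{thm:full}, $\LL_k^*(m)=(1/3+o(1))T(m)\asymp m^{1-\alpha}$.

\emph{Lower bound.} Let $s<K$. Since $T(k)\ge p_{k+1}$ is bounded below, Theorem~\ref{thm:slack} shows that a near-optimal dictionary misses the activations of at most
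\[
5k^3+O\big(n^\alpha m^{-(\alpha-1)/(s+1)}\big)
\]
of the first $n$ atoms. For $n=\lfloor cm^{1/(s+1)}\rfloor$ with $c$ small and $m$ large, this is at most $n/2$.

\emph{Construction.} Choose $n$ with $m-n$ even as follows. Take $n=m$ if $s=0$, take $n\in\{0,1\}$ if $s\ge K$, and otherwise take $n=Lm^{1/(s+1)}+O(1)$ for a large constant $L$. Split the atoms in $(n,m]$ into consecutive pairs, and write $i'$ for the partner of $i$. Fix $\lambda\in(0,1)$ with $(1-\lambda)/(1+\lambda)>\gamma$. For $i\le n$, set $b_i=a_i$ and $u_i=z_i$. For paired atoms, set
\[
\nu_i=\|a_i-\lambda a_{i'}\|,\qquad b_i=\frac{a_i-\lambda a_{i'}}{\nu_i},\qquad
u_i=\frac{\nu_i(z_i+\lambda z_{i'})}{1-\lambda^2}.
\]
Then $u_ib_i+u_{i'}b_{i'}=z_ia_i+z_{i'}a_{i'}$. On inputs with more than $s$ active paired atoms, reset $u$ to $0$. The resulting code is nonnegative and $k$-sparse.

If $v$ is $2k$-sparse, then $Bv=Av'$ for a $4k$-sparse $v'$ with $\|v'\|\ge\frac{1-\lambda}{1+\lambda}\|v\|$. Since $\mu\to0$, the matrix $B$ is stable for large $m$.

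The reset never occurs if $s=0$ or $s\ge K$. Otherwise, by (Z1), its probability is
\[
O\big(n^{-(\alpha-1)(s+1)}\big)=O\big(L^{-(\alpha-1)(s+1)}\,T(m)\big).
\]
The squared error is at most $K^2$ on a reset and equals $\|f_>\|^2$ elsewhere. By \eqref{eq:tail}, the dictionary is near-optimal when $L$ and $m$ are large.

\emph{No activation beyond rank $n$ is recovered.} Fix $i>n$, a column $j$, and a threshold $\tau$. We show that $\mathbf 1\{u_j>\tau\}$ errs with probability at least $c'p_i$, where $c'>0$ depends only on $K,\alpha,\lambda$.

If $\tau<0$, it errs whenever $i\notin S(x)$. This has probability bounded below, since some $K$-subset of $[K+1]$ avoids $i$. Suppose that $\tau\ge0$ and that $j$ is neither $i$ nor its partner. Then $u_j>0$ requires one of at most two other atoms to be active, and (Z2) supplies the false negatives.

It remains to treat $j\in\{i,i'\}$. Rescale $u_j$ and $\tau$ so that, apart from resets, $u_j$ is $z_i+\lambda z_{i'}$ or $\lambda z_i+z_{i'}$. For large $m$, no reset occurs on the supports in (Z2). If $\tau>\lambda/2$, such inputs with $0<z_i<\lambda/2$ and $z_{i'}=0$ are false negatives. If $\tau\le\lambda/2$, such inputs with $z_i=0$ and $z_{i'}>1/2$ are false positives. Both events have probability $\Omega(p_i)$, because $p_{i'}\asymp p_i$.

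True positives have probability at most $p_i$, so the F1 score is at most $2/(2+c')$. For $\eta\ge2/(2+c')$, we conclude that $N_s(m)\le n$.
\end{proof}

\end{document}
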